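\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\Large\textbf{Minimax Tests of Stationarity in Reinforcement Learning\\ without a Margin Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to test, from offline trajectories, whether the optimal Q-function of a Markov decision process is constant over time. The existing guarantees, due to Li, Shi, Wu and Fryzlewicz (2025), need H\"older smoothness $p>2d$ in state dimension $d$ and a uniformly positive gap between the two best actions. Their bound on the error in size decays more slowly than $n^{-1/8}$. We construct a test that has asymptotically exact size for every $p>d/2$, with no condition on the gap and with history-dependent behavior policies allowed. Under a uniform gap it can be tuned so that the error in size is $n^{-1/2}$ up to logarithms. We also determine the smallest detectable change. If the margin exponent $\nu$ exceeds $d/(4p+d)$, the minimax separation rate in $L_1$ and $L_2$ is exactly $n^{-2p/(4p+d)}$. Otherwise it is $n^{-(1+\nu)p/(2p+d)}$ up to logarithms. One test attains both rates without knowing $\nu$, and it attains the minimax rate in the supremum norm as well.
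\end{abstract}

\section{Introduction}\label{sec:intro}
In offline reinforcement learning \citep[RL; see][]{sutton}, a policy is learned from trajectories that have already been recorded. Most methods pool transitions from different times and fit a single optimal Q-function. Estimation and inference for such pooled fits are by now well studied \citep[e.g.,][]{shi,chenqi,hauss}. Pooling is justified only if the target does not move, and in applications it may. In mobile health, for instance, the effect of an activity prompt can fade as participants get used to it \citep{klasnja}.

\citet{li} turned this concern into a hypothesis test. They estimate the optimal Q-function before and after each candidate change point by fitted Q-iteration \citep[FQI;][]{ernst} with $L$ spline basis functions, and they calibrate CUSUM statistics by a multiplier bootstrap. Let $n$ be the effective number of transitions, $d$ the state dimension and $p$ the smoothness. Up to logarithms and powers of the horizon, their Theorem 4.1 bounds the error in size by $\sqrt L\,n^{-1/8}+L^{-p/d}\sqrt n$. Their Theorem 4.2 gives power against changes larger than $\sqrt{L/n}+L^{-p/d}$. The first bound vanishes only if $n^{d/(2p)}\ll L\ll n^{1/4}$, which forces $p>2d$.

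Both theorems assume that the best action beats the second best by a fixed amount in every state. If the Q-function is continuous, the set of states where a given action is optimal is then both open and closed. On the state space $[0,1]^d$, the same action must therefore be optimal everywhere. This excludes personalized policies, and it excludes a prompt whose effect has faded to zero. \citet{li} suggest that data splitting could relax the assumption, at a possible cost in power. We remove the assumption and determine that cost.

Other related work treats different questions. \citet{wang} test whether the reward and transition functions are constant. That null is smaller, since both functions can change while the optimal Q-function stays fixed. \citet{luedtke}, \citet{shi} and \citet{lu} give inference for a scalar value when optimal actions may be tied. Tests for equality of regression functions \citep[see][and references therein]{yan} correspond to discount factor zero, where no maximum over actions appears. We know of no earlier minimax theory for stationarity of the optimal Q-function.

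On the methodological side, we contribute two constructions.
\begin{enumerate}
\item We build a smoother that reproduces polynomials of any fixed degree up to a negligible error, has predictable weights, and has operator norm close to one. FQI with this smoother is a contraction, so no completeness assumption is needed.
\item We turn half of the data into random signs that point toward the change. Apart from an explicit bias, these are exactly independent fair signs under the null, however the actions were chosen. Calibration then needs only the classical Berry--Esseen theorem.
\end{enumerate}

On the theoretical side, we prove three results; Table \ref{tab} compares the rates.
\begin{enumerate}
\item The test has asymptotically exact size for all $p>d/2$ without any margin condition, with an explicit Kolmogorov bound (Theorem \ref{thm:size}).
\item It detects polynomially smaller changes than were known to be detectable by a valid test, and it adapts to the margin exponent $\nu$ (Theorem \ref{thm:power}).
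\item These detection rates cannot be improved, except by logarithmic factors when $\nu\le d/(4p+d)$. Thus near-ties between actions slow down testing by a polynomial factor exactly when $\nu<d/(4p+d)$ (Theorem \ref{thm:lower}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
& Smoothness & Gap & Error in size & Detectable $L_1$ change\\
\midrule
\citet{li} & $p>2d$ & uniform & $n^{-(p-2d)/(8p+4d)}$ & $n^{-1/2+d/(4p)}$\\
This paper & $p>d/2$ & uniform & $n^{-1/2}$ & $n^{-1/2+d/(8p+2d)}$ (optimal)\\
This paper & $p>d/2$ & arbitrary & $n^{-(2p-d)/(4p+2d)}$ & $n^{-1/2+d/(4p+2d)}$ (optimal)\\
\bottomrule
\end{tabular}
\caption{Guarantees for a fixed discount factor, with logarithms omitted. Each entry is optimized separately over the tunings to which the corresponding size theorem applies.}\label{tab}
\end{table}

Section \ref{sec:form} sets up the problem and Section \ref{sec:test} describes the test. Section \ref{sec:theory} states the theorems, and Section \ref{sec:disc} lists what remains open. All proofs are in the appendix.

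\section{Problem Formulation}\label{sec:form}
We describe the data, then the optimal Q-function and its margin, and then the hypotheses.

\subsection{Data}
We observe $N\ge2$ independent trajectories $\{(S_{i,t},A_{i,t},R_{i,t})\}_{0\le t\le T}$. Remark \ref{rem:single} treats $N=1$. States lie in $\mathcal S=[0,1]^d$, actions in $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and rewards in $[0,1]$. Write $X_t=(A_t,S_t)$. Integrals and densities on $\mathcal X=\mathcal A\times\mathcal S$ refer to the product of counting measure and Lebesgue measure.

Let $H_t$ be the history of a subject up to and including $S_t$. The action $A_t$ may depend on $H_t$ in any way. Given $(H_t,A_t)$, the reward has mean $r_t(X_t)$ and $S_{t+1}$ has density $p_t(\cdot|X_t)$. The functions $r_t$ and $p_t$ are common to all subjects. Put $P_tg(x)=\int g(s)p_t(s|x)\,ds$.

\subsection{The Optimal Q-Function and Its Margin}
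Fix a discount factor $\gamma\in(0,1)$, and set $v=1/(1-\gamma)$ and $\bar\gamma=(1+\gamma)/2$. The optimal Q-functions $\{Q_t\}_{t\ge0}$ form the unique bounded solution of
\begin{equation}\label{eq:bellman}
Q_t=r_t+\gamma P_tV_{t+1},\qquad V_t(s)=\max_aQ_t(a,s).
\end{equation}
They take values in $[0,v]$. For any function $Q$ on $\mathcal X$, let $\gap_Q(s)$ be the largest minus the second largest of the $m$ numbers $Q(a,s)$. It is zero at a tie. Define
\[
\mu_Q(y)=\Leb\{s:\gap_Q(s)\le y\}.
\]
We say that $Q$ has \emph{margin exponent} $\nu\ge0$ if
\begin{equation}\label{eq:margin}
\mu_Q(y)\le c_4y^\nu\quad\text{for all }y>0.
\end{equation}
This is the analogue of the margin condition in classification \citep{audibert}, with exact ties counted. For $\nu=0$ and $c_4\ge1$ it is no restriction. Under a uniform gap, $\mu_Q$ vanishes near zero and \eqref{eq:margin} holds for every $\nu$, with a suitable $c_4$.

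\subsection{Hypothesis Testing under Nonstationarity}
The null hypothesis is that of \citet{li}, with the starting time set to zero:
\[
\mathcal H_0:\ Q_t=Q\ \text{ for all }t\ge0.
\]
It allows $r_t$, $p_t$ and the behavior policy to vary with $t$. Let $\epsilon<1/2$ be a boundary parameter with $\tau=\lfloor\epsilon T\rfloor\ge1$. We study power against
\[
\mathcal H_a:\ Q_0=\dots=Q_\tau=Q_-\ \ne\ Q_+=Q_{T-\tau}=\dots=Q_T.
\]
Any number of abrupt or gradual changes may occur between the two ends. A single change point in $(\epsilon T,(1-\epsilon)T)$, as in Theorem 4.2 of \citet{li}, is a special case. Under $\mathcal H_0$ we put $Q_-=Q_+=Q$.

For $r=1,2,\infty$, let $\Delta_r$ be the $L_r(\mathcal X)$ norm of $Q_+-Q_-$. Then $\Delta_1\le\sqrt m\,\Delta_2\le m\Delta_\infty$. \citet{li} weight the $L_1$ norm by the state-action distribution. Their quantity is $O(\Delta_1)$ when the state densities are bounded.

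The effective sample size is $n=\lfloor N/2\rfloor\tau\asymp\epsilon NT$. We only need $n\to\infty$, so either $N$ or $T$ may stay bounded.

\section{Proposed Stationarity Test}\label{sec:test}
We first give the form of the statistic and then construct its ingredients.

Split the subjects into two groups of size $\lfloor N/2\rfloor$. Call $\{0,\dots,\tau-1\}$ the early window and $\{T-\tau,\dots,T-1\}$ the late window. Each group and window give a \emph{segment} of $n$ transitions $(X_k,R_k,S_k')$, where $S_k'$ is the next state. Within a group, transitions are listed by time and then by subject. A \emph{box of width $h$} is a set $\{a\}\times I$, where $I$ is a dyadic cube of side $h$. All widths in this section are negative powers of two.

\subsection{Test Statistic}
Every segment yields a pilot estimate $\widetilde Q$. Let $\widetilde Q_-$ and $\widetilde Q_+$ be the early and late pilots of group 1. Given tuning parameters $\lambda$ and $L_0$, put
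\[
\kappa=\lambda(\log n/n)^{p/(2p+d)}.
\]
Partition $\mathcal X$ into $L=mh_2^{-d}$ boxes of width $h_2$, called \emph{bins}. We take the largest $h_2$ for which
\begin{equation}\label{eq:L}
\sqrt L\ \ge\ \max\big\{\sqrt{L_0},\ n\kappa^2\mu^2_{\widetilde Q_-}(4\kappa)\log n\big\}.
\end{equation}
Group 2 yields an estimate $D_j$ of the average of $Q_+-Q_-$ over bin $j$. Group 1 yields a random sign $e_j\in\{-1,1\}$ that tends to agree with the sign of this average. Let $\bar D=D/\|D\|_2$, taken to be a fixed unit vector if $D=0$. The statistic is
\begin{equation}\label{eq:TS}
\TS=\begin{cases}\sum_{j=1}^Le_j\bar D_j,&\text{if }\|\widetilde Q_+-\widetilde Q_-\|_\infty\le2\kappa,\\[2pt] +\infty,&\text{otherwise.}\end{cases}
\end{equation}
At level $\alpha\in(0,1/2)$, we reject when $\TS>z_\alpha=\Phi^{-1}(1-\alpha)$. Here $\Phi$ is the standard normal distribution function.

\begin{remark}
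Learning a direction on one half of the data and studentizing on the other is the approach of \citet{kim} and \citet{lundborg} for independent observations. The second line of \eqref{eq:TS} is a screening step in the spirit of \citet{fan}. Rule \eqref{eq:L} deals with ties. When the pilot finds many near-ties, it adds bins until their noise dominates the bias caused by the maximum in \eqref{eq:bellman}.
\end{remark}

\subsection{Estimation of the Q-Function}\label{sec:est}
\textbf{The smoother.} Let $q$ be the largest integer strictly below $p$. Let $\phi$ be the vector formed by an orthonormal basis of the polynomials of degree at most $q$ in $L_2([0,1]^d)$. Choose $C_\phi\ge1$ such that $\|\phi(s)\|_2\le C_\phi$ and $\|\phi(s)-\phi(s')\|_2\le C_\phi\|s-s'\|_\infty$. Fix a power of two $K\ge8vC_\phi^2$ and a constant $c_0>0$. Put $B=\lceil\log_2n\rceil$.

The smoother takes a width $h$ and a \emph{block} of $\ell$ consecutive transitions. Boxes of width $h$ are called cells, and boxes of width $h/K$ are called subcells. For $x\in\mathcal X$, we write $\phi(x)$ for the value of $\phi$ after the cell of $x$ is rescaled to $[0,1]^d$.

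Cut the block into $2B$ consecutive rounds of length $\ell'=\lfloor\ell/(2B)\rfloor$. In each round, retain the first $M=\lfloor c_0\ell'(h/K)^d\rfloor$ visits to each subcell. The \emph{quota} of a subcell is met in a round if there are at least $M$ visits.

Fix $x$ and set $z_0=0$. For $u=1,\dots,2B$, give each retained transition of round $u$ in the cell of $x$ the weight
\begin{equation}\label{eq:w}
w_k(x)=\frac{\mathbb I(u\le B,\ X_k\text{ is in the subcell of }x)}{BM}+\frac{z_{u-1}^\top\phi(X_k)}{MK^d},
\end{equation}
and then update
\[
z_u=\frac{\min(u,B)}{B}\,\phi(x)-\sum_{k\text{ in rounds }1,\dots,u}w_k(x)\phi(X_k).
\]
All other weights are zero. Once a quota has been missed in a cell, the weights of all later rounds in that cell are also set to zero. The first term of \eqref{eq:w} is a local average. The second corrects the polynomial moments that earlier rounds got wrong.

\smallskip\noindent\textbf{The estimates.} Let $h_0$ and $h_1$ be the largest widths with $h_0^{2p+d}\le\log n/n$ and $h_1^d\le\log^5n/n$. Let $J=\lceil\log n/\log(1/\bar\gamma)\rceil$. Cut each segment into three consecutive parts of length $\lfloor n/3\rfloor$.

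\begin{description}
\item[Step 1 (pilot).] Use the first part as one block, with width $h_0$. Start from $\widetilde Q=0$ and repeat $J$ times the update
\[
\widetilde Q(x)\leftarrow\sum_kw_k(x)\{R_k+\gamma\max_a\widetilde Q(a,S_k')\},\quad\text{truncated to }[0,v].
\]
Let $\widehat\pi(s)$ be the smallest maximizer of the final $\widetilde Q(\cdot,s)$.

\item[Step 2 (value function).] Cut the second part into $J$ consecutive blocks of equal length, discarding any remainder, and use width $h_1$. Put $\widehat V^{(0)}=0$ and
\[
\widehat V^{(l)}(s)=\sum_{k\text{ in block }l}w_k(\widehat\pi(s),s)\{R_k+\gamma\widehat V^{(l-1)}(S_k')\},\qquad\widehat V=\widehat V^{(J)}.
\]

\item[Step 3 (bin averages).] Use the third part as one block, with width $h_1$. For its transitions, define
\[
Y_k=R_k+\gamma\widehat V(S_k'),\qquad W_{jk}=\pm h_2^{-d}\int_{\text{bin }j}w_k(x)\,dx.
\]
The sign is $+$ in the late window and $-$ in the early window.
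\end{description}
Sums and products involving $W_{jk}$ run over the third parts of both segments of one group. In each term, $\widetilde Q$ and $\widehat V$ come from the segment that contains $k$. The contrasts in \eqref{eq:TS} are $D_j=\sum_kW_{jk}Y_k$, computed in group 2.

\begin{remark}
Repairing an imbalance with predictable weights is an idea of \citet{deshpande} for adaptive linear regression. That averaging smoothers make FQI a contraction is due to \citet{gordon}. The weights \eqref{eq:w} are close enough to an average to keep this property while having high order. Selecting and evaluating the greedy action on different data follows \citet{hasselt}, \citet{luedtke} and \citet{shi}.
\end{remark}

\subsection{Random Signs and the Bootstrap}
Let $M$ be the quota in Step 3. Put $\varrho^2=6(h_1/h_2)^d/(BM)$, which is of order $L/n$, and put $\omega=1/(4v\varrho)$. In group 1, compute
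\begin{equation}\label{eq:Z}
Z_j=\prod_k\Big[1+\ii\omega W_{jk}\{Y_k-\widetilde Q(X_k)\}\Big]\exp\{\ii\omega W_{jk}\widetilde Q(X_k)\},\qquad\eta_j=\tfrac14\,\mathrm{Im}\,Z_j,
\end{equation}
where $\ii=\sqrt{-1}$. We show in Lemma \ref{lem:contrast} that $|\eta_j|\le1/2$. Given the data $\mathcal D$, draw $e_1,\dots,e_L\in\{-1,1\}$ independently, with means $\eta_1,\dots,\eta_L$.

The bootstrap statistic is $\TS^b=\sum_je_j^b\bar D_j$, where the $e_j^b$ are independent fair signs. Its upper $\alpha$ quantile given $\mathcal D$ may be used in place of $z_\alpha$.

\begin{remark}
Products such as \eqref{eq:Z} appear in the proof of the martingale central limit theorem by \citet{mcleish}. Here the product is part of the statistic. It is a bounded transform of a martingale that keeps the martingale property. The plain sign of a contrast would not do, since skewness or adaptive sampling can bias it.
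\end{remark}

\section{Consistency and Optimality of the Test}\label{sec:theory}
We treat size, then power, and then lower bounds. The H\"older class $\Lambda(p,c)$ consists of the functions on $\mathcal S$ whose derivatives up to order $q$ are bounded by $c$, and whose derivatives of order $q$ are $(p-q)$-H\"older with constant $c$. Unless stated otherwise, $c,C>0$ depend only on $p,d,m,\gamma$ and the constants in the assumptions, and all statements are for $n\ge C$.

\subsection{Size of the Test}
We work under four conditions.
\begin{enumerate}
\item[\textbf{B1}] (\textbf{Realizability}): $Q_\pm(a,\cdot)\in\Lambda(p,c_1)$ for all $a$, where $p>d/2$.
\item[\textbf{B2}] (\textbf{Transition}): For all $t$, (i) $p_t\le c_2$ and $\int|p_t(s'|a,s)-p_t(s'|a,\bar s)|\,ds'\le c_2\|s-\bar s\|_2$; (ii) $\mathrm{Var}\{R_t+\gamma V_{t+1}(S_{t+1})\mid H_t,A_t\}\ge c_3>0$.
\item[\textbf{B3}] (\textbf{Coverage}): Each segment meets all of its quotas with probability at least $1-1/n$.
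\item[\textbf{B4}] (\textbf{Tuning}): $n^{2d/(4p+d)}\le L_0\le n/\log^5n$ and $\lambda_0\le\lambda\le\log n$, where $\lambda_0$ is a sufficiently large constant.
\end{enumerate}

\begin{remark}
B1 replaces the realizability and completeness conditions A2--A3 of \citet{li}. By \eqref{eq:bellman}, it holds if the rewards and transition densities are $p$-smooth in the current state, which is the sufficient condition they give. B2 corresponds to their A4(iii)--(iv), with the variance conditioned on the whole history. We use no analogue of their contraction and tail conditions A4(i)--(ii), of the Markov behavior policy A5(i), or of the uniqueness and gap conditions A6--A7. If $\lambda_0$ is unknown, any slowly diverging $\lambda$ satisfies B4.
\end{remark}

\begin{remark}\label{rem:cover}
B3 takes the place of their eigenvalue condition A5(ii), and whether the quotas are met can be seen from the data. Let $\beta(k)$ be the $\beta$-mixing coefficient of the trajectories at lag $k$, maximized over subjects and times. Appendix \ref{app:cover} shows that either of the following implies B3 for large $n$.
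\begin{enumerate}
\item[(a)] The density of $X_t$ given $X_0,\dots,X_{t-1}$ is at least $2c_0$ for every $t\ge0$.
\item[(b)] The marginal density of every $X_t$ is at least $2c_0$, and $\beta(k)$ decays geometrically.
\end{enumerate}
Condition (a) covers any learning algorithm with action probabilities bounded below, provided the initial and transition densities are bounded below.
\end{remark}

\begin{theorem}[Size]\label{thm:size}
Assume B1--B4 and $\mathcal H_0$. Then
\[
\sup_z|\prob(\TS\le z)-\Phi(z)|\le C\left[\frac{\log^2n}{\sqrt{L_0}}+\min\left\{\frac{n\kappa^2\mu_Q^2(2\kappa)}{\sqrt{L_0}},\ \frac1{\log n}\right\}\right].
\]
With probability at least $1-C/n$, the same bound holds for $\sup_z|\prob(\TS^b\le z|\mathcal D)-\prob(\TS\le z)|$.
\end{theorem}

The bound tends to zero uniformly over all admissible $L_0$ and all $Q$, even if every action is optimal in every state. Unlike the bound of \citet{li}, it has no term in $L^{-p/d}$. The reason is that we estimate at the fine width $h_1$ and only then average over bins.

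Take $L_0=n/\log^5n$. Under a uniform gap, the bound is $Cn^{-1/2}\log^{9/2}n$ for large $n$. With no condition on the gap, it is $n^{-(2p-d)/(4p+2d)}$ up to logarithms. This is below $n^{-3/10}$ throughout the range $p>2d$ covered by \citet{li}.

\subsection{Power of the Test}
Define
\[
\rho_n=L_0^{1/4}n^{-1/2}+\kappa\,\mu_{Q_-}(10\kappa)\sqrt{\log n}.
\]

\begin{theorem}[Power]\label{thm:power}
Assume B1--B4 and $\mathcal H_a$.
\begin{enumerate}
\item[(i)] If $\Delta_\infty>4\kappa$, the power is at least $1-C/n$.
\item[(ii)] There is a constant $C_\alpha$, depending also on $\alpha$, such that if $\Delta_2\ge C_\alpha\rho_n$, the power is at least $1-8\exp\{-c(\Delta_2/\rho_n)^4\}-C/n$.
\end{enumerate}
\end{theorem}

Keep $\lambda$ constant. Every change covered by Theorem 4.2 of \citet{li} has $\Delta_\infty\gg(\log n/n)^{p/(2p+d)}$. Part (i) detects all of them for every admissible $L_0$, including the one that gives the best bound on size.

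Part (ii) reaches smaller changes. With $L_0=n^{2d/(4p+d)}$ and $Q_-$ satisfying \eqref{eq:margin},
\begin{equation}\label{eq:rate}
\rho_n\le C\Big\{n^{-2p/(4p+d)}+\sqrt{\log n}\,(\log n/n)^{(1+\nu)p/(2p+d)}\Big\},
\end{equation}
where $C$ may also depend on $\lambda$, $\nu$ and $c_4$. The first term dominates if and only if $\nu>d/(4p+d)$. The test uses neither $\nu$ nor $c_4$, and its validity does not rest on them.

\begin{remark}\label{rem:single}
Suppose $N=1$ and $\epsilon\le1/3$, and put $n=\lfloor\tau/3\rfloor$. Assign the first $n$ transitions of each window to group 1 and the last $n$ to group 2. Theorems \ref{thm:size} and \ref{thm:power} then hold with $3\beta(n)$ added to each error bound and failure probability; see Appendix \ref{app:cover}.
\end{remark}

\subsection{Minimax Lower Bounds}
Let $\mathcal P_\nu$ be the set of laws under $\mathcal H_0$ or $\mathcal H_a$ that satisfy B1--B3 and for which $Q_-$ and $Q_+$ satisfy \eqref{eq:margin}. We take $c_0,c_3$ small enough and $c_1,c_2,c_4$ large enough, depending on $p,d,m,\gamma,\nu$. We also fix $\epsilon$, so that $n\asymp NT$.

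\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\nu\ge0$ and $\delta>0$. There is $c>0$ such that the following holds for all large $n$ and all integers $T^*\in(\tau,T-\tau]$. Consider any test, possibly randomized, whose size over the null laws in $\mathcal P_\nu$ is at most $\alpha$. In each case below, its power is at most $\alpha+\delta$ at some law in $\mathcal P_\nu$ whose optimal Q-function changes only at $T^*$ and which satisfies
\begin{enumerate}
\item[(i)] $\Delta_1\ge c\,n^{-2p/(4p+d)}$;
\item[(ii)] $\Delta_\infty\ge c\,(\log n/n)^{p/(2p+d)}$;
\item[(iii)] $\Delta_1\ge c\,n^{-(1+\nu)p/(2p+d)}/\log^4n$, provided $\nu\le d/(4p+d)$.
\end{enumerate}
Parts (i) and (ii) remain true if all laws are required to have gap at least $1/8$ in every state.
\end{theorem}

Together with \eqref{eq:rate}, this shows that the minimax separation rate in $L_1$ and in $L_2$ is
\[
\begin{cases}
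n^{-2p/(4p+d)},&\text{if }\nu>d/(4p+d),\\
n^{-(1+\nu)p/(2p+d)}\ \text{ up to logarithms},&\text{if }0\le\nu\le d/(4p+d).
\end{cases}
\]
In the supremum norm it is $(\log n/n)^{p/(2p+d)}$ for every $\nu$.

Parts (i) and (ii) embed classical detection problems \citep{ingster} in a decision process. Part (iii) is specific to the Bellman equation. If the transition density changes, $\mathcal H_0$ requires the rewards to offset the change in $P_tV$ exactly. With two actions, $V$ contains the term $|Q(1,\cdot)-Q(0,\cdot)|/2$. Checking the offset therefore amounts to estimating an $L_1$ norm, which is known to be hard \citep{lepski,cailow}. We adapt the moment matching method of those papers so that the priors respect \eqref{eq:bellman} and \eqref{eq:margin} exactly.

\section{Discussion}\label{sec:disc}
A margin condition is not needed for a valid test of stationarity. It affects only how small a change can be detected, and it stops mattering once $\nu>d/(4p+d)$.

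Several questions remain. For $\nu\le d/(4p+d)$ our upper and lower bounds differ by a power of $\log n$. We do not treat $p\le d/2$ or adaptation to $p$. We hold $\gamma$ fixed, whereas \citet{li} display powers of $(1-\gamma)^{-1}$. Our best bound on size and our best $L_2$ rate use different values of $L_0$. Finally, the test is randomized, it compares only the two end windows, and its constants were chosen to simplify the proofs. We have not studied its numerical performance.

\appendix
\section{Proofs}
We first fix the filtrations. Let $\mathcal D_1$ and $\mathcal D_2$ be the data of the two groups. Within a group, let $\E_k$ be conditional expectation given the transitions listed before $k$, the pair $X_k$, and all data of the other group. A quantity is \emph{predictable} at $k$ if these variables determine it.

Suppose that transition $k$ occurs at time $t$, and let $Q,V$ be the functions of its window. Independence of the subjects and \eqref{eq:bellman} give, for every bounded predictable function $g$,
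\begin{equation}\label{eq:mean}
\E_k\{R_k+\gamma g(S_k')\}=Q(X_k)+\gamma P_t(g-V)(X_k).
\end{equation}
By the law of total variance, the lower bound in B2(ii) also holds under $\E_k$.

Let $\mathcal G$ be generated by the pilot block of the early segment of group 1. It determines $L$, $\varrho$ and the bins. It precedes every other block of group 1 and is independent of $\mathcal D_2$, so conditioning on it preserves \eqref{eq:mean} in all other blocks.

We use Azuma's inequality in the following form. If $\E_k\delta_k=0$, $|\delta_k|\le C$, and the $w_k$ are predictable with $\sum_kw_k^2\le\sigma^2$, then $\prob(|\sum_kw_k\delta_k|>y)\le2\exp\{-y^2/(2C^2\sigma^2)\}$.

Put
\[
b_n=\kappa\max\{\mu_{Q_-}(2\kappa),\mu_{Q_+}(2\kappa)\}+n^{-1/2}\log n.
\]
Up to logarithms, $n\kappa^2=n^{d/(2p+d)}$. Since $p>d/2$ and $2d/(4p+d)>d/(2p+d)$, B4 implies
\begin{equation}\label{eq:orders}
h_1\le h_2,\qquad h_1^p+\kappa^2\le n^{-1/2},\qquad b_n\le2\kappa,\qquad\kappa/\varrho\le n^{-c},\qquad\varrho^2\asymp L/n\le C.
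\end{equation}

\subsection{Proof of Theorem \ref{thm:size}}
The proof uses four lemmas, which are proved in Appendix \ref{app:lemmas}. They hold under B1--B4 and either hypothesis. The first two concern the smoother and the estimates. The last two concern the contrasts and the signs.

\begin{lemma}\label{lem:w}
In every block, $w_k(x)$ is predictable, is a polynomial of degree at most $q$ on each subcell, and vanishes unless $x$ and $X_k$ share a cell. Moreover,
\[
|w_k(x)|\le\frac2{BM}\asymp\frac1{\ell h^d},\qquad\sum_k|w_k(x)|\le1+\frac{1-\gamma}2\le\min\Big(\frac32,\frac{\bar\gamma}\gamma\Big).
\]
If all quotas are met and $g(a,\cdot)\in\Lambda(p,c_1)$ for all $a$, then
\[
\sup_x\Big|\sum_kw_k(x)g(X_k)-g(x)\Big|\le C(h^p+n^{-1}).
\]
\end{lemma}

\begin{lemma}\label{lem:est}
Always $\|\widehat V^{(l)}\|_\infty\le3v$. With probability at least $1-C/n$, every segment meets its quotas and satisfies
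\[
\|\widetilde Q-Q\|_\infty\le\kappa,\qquad\max_t\|P_t(\widehat V-V)\|_\infty\le Cb_n,\qquad\|\widehat V-V\|_\infty\le C/\log n.
\]
Here $Q$, $V$ and $t$ refer to the window of the segment.
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $U_1,\dots,U_L$ be the terminal values of bounded real martingales that start at zero and share a finite filtration. Suppose at most one of them moves at each step. Then $\E\prod_{j\in I}U_j=0$ for every nonempty set $I$. If $|U_j|\le u$ for all $j$, then $\prob(|\sum_jU_j|>y)\le2\exp\{-y^2/(2Lu^2)\}$.
\end{lemma}

Let $f_j$ be the average of $Q_+-Q_-$ over bin $j$, and let $\delta_k=Y_k-\E_kY_k$. In group 2, write
\[
D_j=\theta_j+\xi_j,\qquad\theta_j=\sum_kW_{jk}\E_kY_k,\qquad\xi_j=\sum_kW_{jk}\delta_k.
\]
In group 1, define
\[
y_{jk}=\omega W_{jk}\{\E_kY_k-\widetilde Q(X_k)\},\qquad Z_j^0=\prod_k\Big(1+\frac{\ii\omega W_{jk}\delta_k}{1+\ii y_{jk}}\Big),\qquad\eta_j^0=\tfrac14\,\mathrm{Im}\,Z_j^0.
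\]
By \eqref{eq:mean}, $Z_j^0$ is a function of $\mathcal D_1$, while $\theta_j$ and $\xi_j$ are determined by $(\mathcal G,\mathcal D_2)$.

\begin{lemma}\label{lem:contrast}
Always $\sum_kW_{jk}^2\le\varrho^2$ and $|Z_j^0|\le|Z_j|\le2$. Given $(\mathcal G,\mathcal D_2)$, Lemma \ref{lem:mult} applies to $\{\mathrm{Im}\,Z_j^0\}_j$ and to $\{\mathrm{Re}\,Z_j^0-1\}_j$. There is an event $\mathcal E$, determined by $\mathcal D$ and of probability at least $1-C/n$, on which the bounds of Lemma \ref{lem:est} hold and, for all $j$,
\begin{enumerate}
\item[(a)] $|\theta_j-f_j|\le Cb_n$;
\item[(b)] $|\xi_j|\le C\varrho\sqrt{\log n}$ and $c\varrho\sqrt L\le\|\xi\|_2\le C\varrho\sqrt L$;
\item[(c)] $|Z_j-Z_j^0\exp(\ii\omega f_j)|\le Cb_n/\varrho$.
\end{enumerate}
\end{lemma}

We now prove the theorem in three steps. Step 1 shows that signs with means $\eta_j^0$ have exactly the bootstrap law. Step 2 compares them with the actual signs. Step 3 bounds the resulting shift in the mean.

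Under $\mathcal H_0$ all $f_j$ vanish. Put $\varepsilon=b_n/\varrho$, which is $o(1)$ by \eqref{eq:orders}. On $\mathcal E$, the first line of \eqref{eq:TS} applies, and Lemma \ref{lem:contrast} gives
\begin{equation}\label{eq:null}
\|D\|_2\ge c\varrho\sqrt L,\qquad\sum_j|\bar D_j|^3\le\max_j|\bar D_j|\le C\sqrt{\frac{\log n}L},\qquad\max_j|\eta_j-\eta_j^0|\le C\varepsilon.
\end{equation}

\noindent\textbf{Step 1.} Given $\mathcal D$, draw independent signs $e_j^0$ with means $\eta_j^0$, and put $\TS^0=\sum_je_j^0\bar D_j$. For any $\sigma\in\{-1,1\}^L$, expanding the product and using Lemma \ref{lem:mult} gives
\[
\prob(e^0=\sigma\mid\mathcal G,\mathcal D_2)=2^{-L}\,\E\Big\{\prod_j(1+\sigma_j\eta_j^0)\ \Big|\ \mathcal G,\mathcal D_2\Big\}=2^{-L}.
\]
Hence $\prob(\TS^0\le z|\mathcal G,\mathcal D_2)=\prob(\TS^b\le z|\mathcal D)$. By the Berry--Esseen theorem, this probability is within $C\sum_j|\bar D_j|^3$ of $\Phi(z)$.

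\smallskip\noindent\textbf{Step 2.} Given $\mathcal D$, the sum $\sum_je_j\bar D_j$ has independent terms. Its mean is $\sum_j\eta_j\bar D_j$ and its variance is $1-\sum_j\eta_j^2\bar D_j^2\in[3/4,1]$. The same holds for $\TS^0$ with $\eta^0$ in place of $\eta$.

Apply the Berry--Esseen theorem to both sums. The Kolmogorov distance between two normal laws with variances in $[3/4,1]$ is at most $C$ times the sum of the absolute differences of their means and of their variances. So on $\mathcal E$,
\[
\sup_z|\prob(\TS\le z|\mathcal D)-\prob(\TS^0\le z|\mathcal D)|\le C\Big\{\sqrt{\frac{\log n}L}+\varepsilon+\Big|\sum_j(\eta_j-\eta_j^0)\bar D_j\Big|\Big\}.
\]

\noindent\textbf{Step 3.} Let $\chi_j=\eta_j-\eta_j^0$ if this difference obeys the bound in \eqref{eq:null}, and let $\chi_j=0$ otherwise. On $\mathcal E$,
\[
\Big|\sum_j(\eta_j-\eta_j^0)\bar D_j\Big|\le\frac C{\varrho\sqrt L}\Big(L\varepsilon b_n+\Big|\sum_j\chi_j\xi_j\Big|\Big).
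\]
The $\chi_j$ are functions of $\mathcal D_1$, and each transition contributes to at most one $\xi_j$. Orthogonality of martingale differences therefore gives $\E\{(\sum_j\chi_j\xi_j)^2|\mathcal D_1\}\le CL\varepsilon^2\varrho^2$. Combining the three steps,
\[
\sup_z|\prob(\TS\le z|\mathcal G)-\Phi(z)|\le C\Big\{\sqrt{\frac{\log n}L}+\varepsilon+\sqrt L\,\varepsilon^2+\prob(\mathcal E^c|\mathcal G)\Big\}\le\frac{Cnb_n^2}{\sqrt L}+C\,\prob(\mathcal E^c|\mathcal G).
\]
The last step uses $\varepsilon\asymp b_n\sqrt{n/L}$ and $\sqrt n\,b_n\ge\log n$.

It remains to bound $L$ from below. For any two functions on $\mathcal X$,
\begin{equation}\label{eq:gap}
\|\gap_Q-\gap_{Q'}\|_\infty\le2\|Q-Q'\|_\infty.
\end{equation}
The event $\|\widetilde Q_--Q\|_\infty\le\kappa$ belongs to $\mathcal G$ and has probability at least $1-C/n$. On it, $\mu_{\widetilde Q_-}(4\kappa)\ge\mu_Q(2\kappa)$. So \eqref{eq:L} gives
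\[
\sqrt L\ge\max\{\sqrt{L_0},\ n\kappa^2\mu_Q^2(2\kappa)\log n\}.
\]
Since $nb_n^2\le2\log^2n+2n\kappa^2\mu_Q^2(2\kappa)$, taking expectations proves the first claim. The second follows from the first, Step 1 and \eqref{eq:null}. \qed

\subsection{Proofs of Lemmas \ref{lem:w}--\ref{lem:contrast}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:w}]
The weight $w_k(x)$ depends only on $X_k$ and earlier pairs. On a subcell it is an affine function of $\phi(x)$. This gives the first sentence. Every block has $\ell'h^d\ge c\log^3n$, so $BM\asymp\ell h^d$.

Suppose the cell of $x$ meets its quotas in rounds $1,\dots,u$. Let $G_u$ be the average of $\phi(X_k)\phi(X_k)^\top$ over the $MK^d$ transitions retained in that cell in round $u$. Each subcell contributes $M$ of them, and $\phi$ varies by at most $C_\phi/K$ on a subcell. Orthonormality then gives $\|G_u-I\|_2\le2C_\phi^2/K\le1/2$.

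Let $\bar\phi_u$ be the average of $\phi(X_k)$ over those $M$ transitions that lie in the subcell of $x$. By \eqref{eq:w},
\[
z_u=(I-G_u)z_{u-1}+B^{-1}\mathbb I(u\le B)\{\phi(x)-\bar\phi_u\}.
\]
Induction gives $\|z_u\|_2\le2C_\phi/(KB)$. The weights use $z_u$ only when the quotas up to round $u$ were met. So in all cases the second term of \eqref{eq:w} is at most $2C_\phi^2/(K^{d+1}BM)$ in absolute value. At most $2BMK^d$ weights are nonzero, which gives $\sum_k|w_k(x)|\le1+4C_\phi^2/K$. Both bounds on the weights now follow from $K\ge8vC_\phi^2$.

If all quotas are met, the recursion also gives $\|z_{2B}\|_2\le2^{-B}\|z_B\|_2\le1/n$. On the cell, $g$ is within $Ch^p$ of a Taylor polynomial $\vartheta^\top\phi$ with $\|\vartheta\|_2\le C$. The smoother returns $\vartheta^\top\phi(x)-\vartheta^\top z_{2B}$ for this polynomial. The last claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
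Lemma \ref{lem:w} gives $\|\widehat V^{(l)}\|_\infty\le3/2+\bar\gamma\|\widehat V^{(l-1)}\|_\infty$, and hence the bound $3v$.

On a cube, the supremum of a polynomial of degree $q$ is at most $C$ times its maximum over a fixed finite grid, both in absolute value. Apply Azuma's inequality at the grid points of every subcell. For bounded martingale differences $\delta_k'$ in a block, this shows that with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:sup}
\sup_x\Big|\sum_kw_k(x)\delta_k'\Big|\le C\sqrt{\frac{\log n}{\ell h^d}}.
\end{equation}
The concentration bounds in this proof do not depend on the quotas. We intersect them with the event in B3.

\emph{The pilot.} Apply \eqref{eq:sup} with $\delta_k'=R_k+\gamma V(S_k')-Q(X_k)$. Truncation to $[0,v]$ cannot increase the error. So by Lemma \ref{lem:w}, one update turns a supremum error $y$ into at most
\[
\bar\gamma y+C\Big\{\sqrt{\log n/(nh_0^d)}+h_0^p+n^{-1}\Big\}.
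\]
Since $\bar\gamma^J\le1/n$, the final error is at most $\lambda_0(\log n/n)^{p/(2p+d)}$ for some constant $\lambda_0$. This is the constant in B4.

The action $\widehat\pi(s)$ then loses at most $2\kappa$, and it loses at least $\gap_Q(s)$ whenever it is suboptimal. Therefore
\begin{equation}\label{eq:regret}
0\le V(s)-Q(\widehat\pi(s),s)\le2\kappa\,\mathbb I\{\gap_Q(s)\le2\kappa\}.
\end{equation}

\emph{The value function.} Let $\mathrm{err}_l=\max_t\|P_t(\widehat V^{(l)}-V)\|_\infty$. In block $l$, the functions $\widehat\pi$ and $\widehat V^{(l-1)}$ are predictable. Let $\delta_k'$ be $R_k+\gamma\widehat V^{(l-1)}(S_k')$ minus its conditional mean, and put $\zeta_l(s)=\sum_kw_k(\widehat\pi(s),s)\delta_k'$. By \eqref{eq:mean}, Lemma \ref{lem:w} and \eqref{eq:orders},
\begin{equation}\label{eq:rec}
|\widehat V^{(l)}(s)-Q(\widehat\pi(s),s)-\zeta_l(s)|\le\bar\gamma\,\mathrm{err}_{l-1}+Cn^{-1/2}.
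\end{equation}

For fixed $(t,x)$, the coefficient of $\delta_k'$ in $P_t\zeta_l(x)$ is $\int w_k(\widehat\pi(s),s)p_t(s|x)\,ds$. It is predictable and at most $2c_2h_1^d/(BM)\le C/\ell$ in absolute value. Here $\ell\asymp n/\log n$. Apply Azuma's inequality for all $l$, all $t$ in the window, and all $x$ in a grid of mesh $1/n$. B2(i) and $\|\zeta_l\|_\infty\le C$ extend the result to every $x$. With probability at least $1-C/n$, we get
\[
\max_{l,t}\|P_t\zeta_l\|_\infty\le Cn^{-1/2}\log n.
\]

Integrating \eqref{eq:regret} and \eqref{eq:rec} against $p_t(\cdot|x)\le c_2$ now gives $\mathrm{err}_l\le\bar\gamma\,\mathrm{err}_{l-1}+Cb_n$. As $\mathrm{err}_0\le v$, both $\mathrm{err}_{J-1}$ and $\mathrm{err}_J$ are at most $Cb_n$. Finally, \eqref{eq:sup} gives $\|\zeta_J\|_\infty\le C\log^{-3/2}n$. The bound on $\|\widehat V-V\|_\infty$ follows from \eqref{eq:regret} and \eqref{eq:rec}.
\end{proof}

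\begin{proof}[Proof of Lemma \ref{lem:mult}]
Let $U_{j,k}$ be the value after step $k$. Since at most one factor moves, the increment of $\prod_{j\in I}U_{j,k}$ is
\[
\sum_{j\in I}(U_{j,k}-U_{j,k-1})\prod_{j'\in I\setminus\{j\}}U_{j',k-1}.
\]
So the product is a martingale that starts at zero.

The tail bound is the argument of \citet{azuma} for multiplicative systems. By convexity, $e^{tU_j}\le\cosh(tu)+U_j\sinh(tu)/u$. Multiplying these inequalities and using the first claim gives $\E\exp(t\sum_jU_j)\le\cosh^L(tu)\le\exp(Lt^2u^2/2)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:contrast}]
We condition on $\mathcal G$. Since $h_1\le h_2$, each cell lies in one bin, and $W_{jk}$ vanishes unless $X_k$ is in bin $j$. Lemma \ref{lem:w} gives $|W_{jk}|\le\varrho^2/3$ and $\sum_k|W_{jk}|\le3$. Hence $\sum_kW_{jk}^2\le\varrho^2$.

Next, $|Y_k|\le3v$ and $|Y_k-\widetilde Q(X_k)|\le4v$. Thus $|Z_j|^2\le\exp(16v^2\omega^2\varrho^2)=e$. Let $\theta_j'$ be the version of $\theta_j$ for group 1. Factoring $1+\ii y_{jk}$ out of each term of \eqref{eq:Z} gives
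\begin{equation}\label{eq:factor}
Z_j=Z_j^0\exp(\ii\omega\theta_j')\prod_k(1+\ii y_{jk})e^{-\ii y_{jk}}.
\end{equation}
In particular, $|Z_j^0|\le|Z_j|$. The partial products of $Z_j^0$ form a bounded martingale that starts at one and moves only when $X_k$ is in bin $j$. So Lemma \ref{lem:mult} applies as stated.

We now verify (a)--(c) on the event of Lemma \ref{lem:est}. Part (a) follows from \eqref{eq:mean}, Lemmas \ref{lem:w} and \ref{lem:est}, and \eqref{eq:orders}, after averaging over the bin. The same bound holds for $\theta_j'$.

For (c), we have $|\E_kY_k-\widetilde Q(X_k)|\le\kappa+Cb_n\le C\kappa$, so $\sum_ky_{jk}^2\le C\kappa^2$. Also $|(1+\ii y)e^{-\ii y}-1|\le y^2/2$ for real $y$. The last product in \eqref{eq:factor} is therefore $1+O(\kappa^2)$. By \eqref{eq:orders}, $\kappa^2\le Cb_n/\varrho$. Together with $\omega|\theta_j'-f_j|\le Cb_n/\varrho$, this proves (c).

For (b), stop the partial sums of each $\xi_j$ when they first exceed $C\varrho\sqrt{\log n}$ in absolute value. By Azuma's inequality and a union bound, none of them is stopped, with probability at least $1-1/n$. Let $U_j$ be the square of the stopped sum minus its predictable quadratic variation. Then $|U_j|\le C\varrho^2\log n$, and Lemma \ref{lem:mult} applies. With probability at least $1-C/n$,
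\[
\Big|\|\xi\|_2^2-\sum_{j,k}W_{jk}^2\E_k\delta_k^2\Big|\le C\varrho^2\sqrt L\log^{3/2}n=o(\varrho^2L).
\]
The double sum is at most $C\varrho^2L$. To bound it from below, note that B2(ii) and $\|\widehat V-V\|_\infty\le C/\log n$ give $\E_k\delta_k^2\ge c_3/2$. In the late segment, the $W_{jk}$ sum to at least $1/2$, by Lemma \ref{lem:w} with $g$ constant. At most $2BM(Kh_2/h_1)^d=12K^d/\varrho^2$ of them are nonzero. The Cauchy--Schwarz inequality gives $\sum_kW_{jk}^2\ge c\varrho^2$, and (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}
If $\Delta_\infty>4\kappa$, then $\|\widetilde Q_+-\widetilde Q_-\|_\infty>2\kappa$ on $\mathcal E$. This proves (i). For (ii) we may therefore assume $\Delta_\infty\le4\kappa$. Put $y=(\Delta_2/\rho_n)^2$ and $F^2=\sum_jf_j^2$.

By \eqref{eq:gap}, $\mu_{Q_+}(2\kappa)\le\mu_{Q_-}(10\kappa)$. On $\mathcal E$ we also have $\mu_{\widetilde Q_-}(4\kappa)\le\mu_{Q_-}(6\kappa)$. With B4 and the choice of $h_2$ in \eqref{eq:L}, it follows that on $\mathcal E$,
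\begin{equation}\label{eq:rho}
b_n\le C\rho_n,\qquad\sqrt L/n\le C\rho_n^2,\qquad h_2^p\le Cn^{-2p/(4p+d)}\le C\rho_n.
\end{equation}

\noindent\textbf{Step 1.} We show that bin averages retain a fixed share of the signal. Inequalities of this kind are standard in goodness-of-fit testing \citep[see][]{arias}.

On each box of width $Kh_2$, the function $Q_+-Q_-$ is within $Ch_2^p$ of a polynomial $\vartheta^\top\phi$, with $\phi$ rescaled to that box. The root mean square of this polynomial on the box is $\|\vartheta\|_2$. It differs from its bin averages by at most $C_\phi\|\vartheta\|_2/K\le\|\vartheta\|_2/2$. So averaging over bins keeps at least half of its $L_2$ norm.

Summing over boxes gives $\Delta_2\le2h_2^{d/2}F+Ch_2^p$. For large $C_\alpha$, \eqref{eq:rho} then yields
\begin{equation}\label{eq:signal}
F\ge c\sqrt L\,\Delta_2,\qquad\omega F^2\ge c\varrho\sqrt L\cdot\frac{n\Delta_2^2}{\sqrt L}\ge cy\,\varrho\sqrt L.
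\end{equation}

\noindent\textbf{Step 2.} We isolate the signal in the statistic. We have $|f_j|\le4\kappa$ and $\omega\kappa=o(1)$. On $\mathcal E$, Lemma \ref{lem:contrast} gives
\[
\eta_j-\eta_j^0=\tfrac14\omega f_j\,\mathrm{Re}\,Z_j^0+O(\omega^2f_j^2+\omega b_n),\qquad\theta_j=f_j+O(b_n).
\]
Consequently $\sum_je_jD_j=\omega F^2/4+I_1+I_2+I_3+I_4+\mathrm{rem}$, where
\[
I_1=\sum_j(e_j-\eta_j)D_j,\quad I_2=\sum_j\eta_j\xi_j,\quad I_3=\sum_j\eta_j^0\theta_j,\quad I_4=\frac\omega4\sum_jf_j^2(\mathrm{Re}\,Z_j^0-1).
\]
By \eqref{eq:rho} and \eqref{eq:signal}, for large $C_\alpha$ the remainder satisfies
\[
|\mathrm{rem}|\le C\omega\big(\omega\kappa F^2+b_n\sqrt L\,F+Lb_n^2\big)\le\omega F^2/8.
\]

\noindent\textbf{Step 3.} We bound the noise. On $\mathcal E$, we have $\max_j|\theta_j|\le C\kappa\le\varrho$ and $\|D\|_2\le C\varrho\sqrt L$. Also $\omega f_j^2\le\varrho$. For $r=1,\dots,4$ and $t>0$, it follows that
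\[
\prob\big(|I_r|>t\varrho\sqrt L,\ \mathcal E\big)\le2e^{-ct^2}.
\]
For $I_1$ this is Hoeffding's inequality given $\mathcal D$. For $I_2$ it is Azuma's inequality given $\mathcal D_1$. For $I_3$ and $I_4$ it is Lemma \ref{lem:mult} given $(\mathcal G,\mathcal D_2)$, which determines the $\theta_j$ and $f_j$.

Take $t$ to be a small constant times $y$. Outside an event of probability $8e^{-cy^2}+C/n$, \eqref{eq:signal} gives $\sum_je_jD_j\ge cy\varrho\sqrt L$. Hence $\TS\ge cy$, which exceeds $z_\alpha$ for large $C_\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
The symbols $h,\ell,k,b,\theta,z,\zeta$ have local meanings in this section. Let $\bar n=N(T+1)\asymp n$, and write $x^+=\max(x,0)$.

All the laws we use have the same form. Actions are independent and uniform, and $S_0$ is uniform. The state $S_{t+1}$ is drawn independently of the past from a smooth density $p_t$ with values in $[1/2,3/2]$. Given all states and actions, the rewards are independent Bernoulli variables with means $r_t(X_t)\in[1/8,7/8]$. Then B2 holds, and B3 holds by Remark \ref{rem:cover}(a).

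It suffices to find a mixture of null laws and a mixture of separated alternatives whose total variation distance is at most $\delta$.

For $u\in[0,1]^d$, let $z(u)=(4\|u-u_0\|_2)^d$, where $u_0$ is the center of the cube. There is $v_0>0$ such that $\Leb\{z\le t\}=v_0t$ for $0\le t\le3/2$. Fix a smooth $\psi$ with values in $[0,1]$ that equals $1$ on $\{z\le5/4\}$ and $0$ on $\{z\ge3/2\}$. When $s$ lies in a cube of side $h$, we write $u$ for its rescaled position in that cube.

\subsubsection{Parts (i) and (ii)}
Take $p_t\equiv1$. Under the null, let $r_t(0,\cdot)=3/4$ and $r_t(a,\cdot)=1/2$ for $a\ge1$. Under the alternative, add a function $g$ with $\|g\|_\infty\le1/8$ to $r_t(1,\cdot)$ for all $t\ge T^*$. Action $0$ stays optimal, with gap at least $1/8$. So $V_t$ does not change, and $Q_t(1,\cdot)$ jumps by $g$ at $T^*$.

Put a prior on $g$, and let $g'$ be an independent copy. Let $n'\le\bar n$ be the number of rewards observed from $T^*$ on. The chi-square divergence of the mixture from the null satisfies
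\[
1+\chi^2=\E\Big(1+\frac4m\int gg'\Big)^{n'}\le\E\exp\Big(\frac{4n'}m\int gg'\Big).
\]
Partition $\mathcal S$ into cubes of side $h$, and let $c'>0$ be small.

For (i), take $h\asymp\bar n^{-2/(4p+d)}$. Let $g=\pm c'h^p\psi(u)$, with an independent fair sign on each cube. Then $\Delta_1\asymp c'h^p$, and $1+\chi^2\le\exp(Cc'^4\bar n^2h^{4p+d})\le\exp(Cc'^4)$.

For (ii), take $h\asymp(\log\bar n/\bar n)^{1/(2p+d)}$. Let $g=c'h^p\psi(u)$ on one uniformly chosen cube and $g=0$ elsewhere. Then $\Delta_\infty=c'h^p$, and $\chi^2\le h^d\bar n^{Cc'^2}$.

In both cases B1 holds, and $\chi^2\le\delta^2$ for small $c'$ and large $n$. \qed

\subsubsection{Part (iii)}
We construct the laws, check the margin condition, show that the alternatives are separated, and bound the total variation distance.

\smallskip\noindent\textbf{Step 1.} Put
\[
h=\bar n^{-1/(2p+d)},\qquad b=h^p/\log\bar n,\qquad k=2\lceil\log\bar n\rceil,
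\]
so that $\bar nh^db^2=\log^{-2}\bar n$. Let $\ell$ be the largest multiple of $h$ not exceeding $(b/k)^{\nu/d}/4$. Since $p\nu/d<1/4$, we have $\ell^d\asymp(b/k)^\nu$. Moreover, $[0,\ell]^d$ splits into $I=(\ell/h)^d$ cubes of side $h$, with $\bar n^c\le I\le\bar n$.

Define
\[
g_0=2\psi\,\{4(z-1)^+\}^{q+2}+3(1-\psi).
\]
This function has $q+1$ continuous derivatives. It vanishes on $\{z\le1\}$, is at least $2$ on $\{z\ge5/4\}$, and equals $3$ near the boundary of the unit cube.

Let $x_i=(i-k/2-1/4)/k$ for $i=0,\dots,k$, so that $1/(4k)\le|x_i|\le1$. For $\theta\in\{x_0,\dots,x_k\}^I$, set
\[
g_\theta(s)=\begin{cases}b\{g_0(u)+\theta_j\psi(u)\},&\text{if $s$ is in the $j$th cube},\\[2pt]3b+(16d)^{-1}\sum_{i=1}^d\{(s_i-\ell)^+\}^p,&\text{if }s\notin[0,\ell]^d.\end{cases}
\]
Then $g_\theta\in\Lambda(p,C)$ and $|g_\theta|\le1/8$. Define $G_\theta(0,\cdot)=0$, $G_\theta(1,\cdot)=-g_\theta$, and $G_\theta(a,\cdot)=-1/4$ for $a\ge2$. Its gap is $|g_\theta|$. Its maximum over actions is $(-g_\theta)^+$, which is supported in $[0,1/4]^d$ and has integral
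\[
\Gamma_\theta=bh^d\sum_{j=1}^I\int_{z\le5/4}\{-g_0(u)-\theta_j\}^+\,du.
\]

Let $\Pi_0$ put mass $2^{1-k}\binom ki$ at $x_i$ for each even $i$, and let $\Pi_1$ do so for each odd $i$. A $k$th difference annihilates polynomials of degree below $k$. So these two probability measures share their first $k-1$ moments. Under either prior, we draw the $\theta_j$ independently. Let $\bar\Gamma$ be the mean of $\Gamma_\theta$ under $\Pi_0$.

Next we choose the transitions. Put $\sigma_t=1+\mathbb I(t\ge T^*)(1-\gamma)/2$ and $\zeta_t=v(\sigma_t-\gamma\sigma_{t+1})$. The values of $\zeta_t$ are $1$, $1-\gamma/2$ and $(3-\gamma)/2$. Fix a smooth $\varphi$ on $[0,1]$ with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $[0,1/4]$. Let $p_t(s)=1+(\zeta_t-1)\varphi(s_1)$. Then $P_t(-g_\theta)^+=\zeta_t\Gamma_\theta$.

Finally, define two laws by their rewards. Substitution in \eqref{eq:bellman} verifies the Q-functions shown:
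\begin{align*}
\prob_\theta^0:&\quad r_t=\tfrac12+G_\theta-\gamma\zeta_t\Gamma_\theta,&Q_t&=\tfrac v2+G_\theta;\\
\prob_\theta^1:&\quad r_t=\tfrac12+G_\theta-\gamma\zeta_t\bar\Gamma,&Q_t&=\tfrac v2+G_\theta+\gamma v\sigma_t(\Gamma_\theta-\bar\Gamma).
\end{align*}
Both laws satisfy B1. Every $\prob_\theta^0$ satisfies $\mathcal H_0$. Under $\prob_\theta^1$, the optimal Q-function changes only at $T^*$, by the constant $\gamma(\Gamma_\theta-\bar\Gamma)/2$.

\smallskip\noindent\textbf{Step 2.} We verify \eqref{eq:margin}; it suffices to consider $y\le1$. If $y\ge b$, the set $\{|g_\theta|\le y\}$ lies in a cube of side $\ell+Cy^{1/p}$. Since $\ell^d\le b^\nu$ and $\nu\le d/p$, its volume is at most $Cy^\nu$.

Now let $y=bw$ with $w<1$. Only the parts $\{z\le5/4\}$ of the small cubes contribute, and there $g_\theta=b(g_0+\theta_j)$. For $0\le t<2$,
\[
\Leb\{g_0\le t\}=v_0\big\{1+\tfrac14(t/2)^{1/(q+2)}\big\}.
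\]
The derivative of this function on $(0,2)$ is at most $C/t$. If $w\le1/(8k)$, then $|g_0+\theta_j|\le w$ confines $g_0$ to an interval of length $2w$ within $[1/(8k),2)$. Hence $\Leb\{|g_0+\theta_j|\le w\}\le C\min(1,kw)$ for every $w<1$. As $\nu\le1$,
\[
\Leb\{|g_\theta|\le y\}\le C\ell^d(ky/b)^\nu\le Cy^\nu.
\]

\noindent\textbf{Step 3.} Let $\Psi(y)=\int(y-x)^+\,d(\Pi_0-\Pi_1)(x)$. This function is linear between consecutive $x_i$ and zero outside $[x_0,x_k]$. Comparing coefficients of $t^l$ in $(1-t)^k\cdot t/(1-t)^2=t(1-t)^{k-2}$ gives
\[
\Psi(x_l)=\frac{2^{1-k}}k\sum_i(-1)^i\binom ki(l-i)^+=\frac{2^{1-k}}k(-1)^{l-1}\binom{k-2}{l-1}.
\]
So $\Psi_*=\sup|\Psi|$ is attained at $x_{k/2}$, and $\Psi_*\asymp k^{-3/2}$. Since $0=\frac34x_{k/2}+\frac14x_{k/2+1}$, we have $|\Psi(0)|\ge\Psi_*/2$.

The function $g_0$ vanishes on $\{z\le1\}$, which has volume $v_0$. The shell $\{1<z\le5/4\}$ has volume $v_0/4$. Therefore
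\[
|\E_{\Pi_1}\Gamma_\theta-\bar\Gamma|=b\ell^d\,\Big|\int_{z\le5/4}\Psi(-g_0(u))\,du\Big|\ge b\ell^dv_0\Psi_*/4.
\]
Under either prior, the standard deviation of $\Gamma_\theta$ is at most $bh^d\sqrt I=b\ell^d/\sqrt I$, which is negligible in comparison. So with $\Pi_1$-probability tending to one, $\prob_\theta^1$ satisfies
\[
\Delta_1\ge cb^{1+\nu}k^{-3/2-\nu}\ge c\,n^{-(1+\nu)p/(2p+d)}(\log n)^{-5/2-2\nu}.
\]
This is the required separation, because $p>d/2$ forces $\nu<1/3$.

\smallskip\noindent\textbf{Step 4.} The Kullback--Leibler divergence between $\prob_\theta^0$ and $\prob_\theta^1$ is at most $C\bar n(\Gamma_\theta-\bar\Gamma)^2$. Its mean under $\Pi_0$ is at most $C\bar nb^2h^d\to0$. By Pinsker's inequality, the $\Pi_0$-mixtures of the two families have total variation distance $o(1)$.

It remains to compare the mixtures of $\prob_\theta^1$ under $\Pi_0$ and under $\Pi_1$. The law of the states and actions does not depend on $\theta$, so we condition on them. Both mixtures then factor over the $I$ cubes and agree outside them.

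Suppose cube $j$ contains $n_j$ observations with action $1$. Their likelihood ratio against $\theta_j=0$ is $\prod_{i=1}^{n_j}(1+\theta_jU_i)$. Under $\theta_j=0$, the $U_i$ are independent and centered, with $\E U_i^2\le Cb^2$. Expand the product in powers of $\theta_j$. The coefficients are orthogonal, and the $l$th has second moment at most $\binom{n_j}l(Cb^2)^l$. The terms with $l<k$ cancel between the two priors. So the conditional total variation distance in cube $j$ satisfies
\[
\mathrm{TV}_j^2\le\sum_{l\ge k}\binom{n_j}l(Cb^2)^l.
\]
The observations fall in the cube independently, each with probability at most $2h^d$. Hence $\E\binom{n_j}l\le(2\bar nh^d)^l$, and
\[
\E\,\mathrm{TV}_j^2\le\sum_{l\ge k}(C/\log^2\bar n)^l\le e^{-2k}.
\]
The total distance is at most $Ie^{-k}\le1/\bar n$. Conditioning $\Pi_1$ on the separation event of Step 3 changes its mixture by $o(1)$. This proves (iii). \qed

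\subsection{Proofs for Remarks \ref{rem:cover} and \ref{rem:single}}\label{app:cover}
\textbf{Coverage.} Fix a round and a subcell, and put $\bar M=2c_0\ell'(h/K)^d$. Then $\bar M\ge2M$ and $\bar M\ge c\log^3n$.

Under (a), the number of visits stochastically dominates a binomial variable with mean $\bar M$. So the quota is missed with probability at most $e^{-\bar M/8}$.

Under (b), choose $k\asymp\log n$ with $\beta(k)\le n^{-4}$. Split the round into $k$ classes according to the time modulo $k$. Berbee's lemma \citep{berbee} states that a variable can be replaced by a copy independent of a given $\sigma$-field, where the two differ with probability equal to their $\beta$-coefficient. Applying it repeatedly, we may assume that the pairs within each class are independent, at a cost of $n^{-3}$ in probability.

Let $U$ be the total number of visits after this replacement. H\"older's inequality over the classes gives $\E e^{-U/k}\le\exp\{-(1-e^{-1})\bar M/k\}$. Hence $\prob(U\le\bar M/2)\le\exp(-c\log^2n)$.

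There are at most $n$ pairs of a round and a subcell. A union bound gives B3 in both cases.

\smallskip\noindent\textbf{A single trajectory.} The four segments in Remark \ref{rem:single} are at least $n$ time steps apart. Their joint law is therefore within $3\beta(n)$, in total variation, of the product of their marginal laws. Under the product law, the two groups are independent, and \eqref{eq:mean}, the variance bound and B3 hold in each segment. The proofs of Theorems \ref{thm:size} and \ref{thm:power} use nothing else about the sampling, so they apply to the product law. Returning to the true law changes each probability by at most $3\beta(n)$. \qed

\end{document}
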